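# Identifying the Solution Set of a Partial Exact Gate Takes 2n − o(n) Deterministic Queries

Claude

*Autonomous unpublished manuscript*

**Key words:** Query complexity, lower bounds, symmetric functions, randomized algorithms.

## Abstract

A partial Exact gate has $n$ inputs, of which an unknown subset is connected. It outputs 1 when exactly $t$ connected inputs are 1, where $t$ is also unknown. We study how many queries a deterministic algorithm needs to find the connected inputs. The counting bound is $n+O(\log n)$, and we prove that the answer is $2n-o(n)$. The answer is the same for the class of all non-constant symmetric gates. If at most $k$ inputs of an Exact gate are connected and $n/\log^{1/3}n\le k=o(n)$, the answer is $(1+o(1))n$. Whenever $\log n\le k=o(n)$, it exceeds the counting bound by an unbounded factor, although a Las Vegas algorithm attains that bound asymptotically.

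## 1 Introduction

A *partial gate* has $n$ inputs, but only some of them are connected, and its output depends on those alone. They form its *solution set* $K$. A query is a set $F$ of inputs: we put 1 on $F$ and 0 elsewhere, and read the output. The task is to find $K$ with few queries.

Uehara and Tsuchida [11] studied this problem for OR, AND, Parity and Threshold gates (see also [12]). Their lower bounds are *counting bounds*, that is, logarithms of the number of candidate gates. Their algorithms meet these bounds exactly when only $n$ is given, and asymptotically when the number $k$ of solutions is given and small. They asked whether the random bits in their Parity algorithm can be avoided, and what happens for large $k$. Hofmeister [8] answered the first question with a deterministic algorithm that asks $O(k\log n)$ queries.

All four gates are symmetric. We show that the results do not extend to the *Exact gate*, which outputs 1 if and only if $|K\cap F|=t$ and is thus the difference of two consecutive Threshold gates. Throughout, $t$ is not given, and $k$ is only an upper bound on $|K|$. Our results are the following.

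1. When only $n$ is given, the deterministic complexity lies between $2n-O(n^{3/4}\sqrt{\log n})$ and $2n$. This is twice the counting bound. The same bounds hold for an arbitrary non-constant symmetric gate.
2. For $n/\log^{1/3}n\le k\le n/2$, it lies between $n+\log\binom nk-o(n)$ and $n+\log\binom nk+O(k)$. In this range it is therefore $(1+o(1))n$ if $k=o(n)$.
3. For $k=\lfloor n^\theta\rfloor$ with fixed $0<\theta<1$, it is $\Omega(k\log^{4/3}n)$. More generally, it is $\omega(k\log(n/k))$ whenever $\log n\le k=o(n)$.
4. A Las Vegas algorithm needs only $k\log(n/k)+O(k)$ expected queries. So for Exact gates, in the range of (3), random bits cannot be removed at the cost of a constant factor.

Randomization is known to help for arbitrary functions of $k$ variables [3, 4], but the hard functions there are not symmetric. As in those papers, our adversary answers 0. We must then show that the queries asked so far all avoid some intersection size $t$, for many sets $K$.

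The closest earlier work is on families that bisect every set of a given kind [1, 2, 6, 7]. For example, Balachandran et al. [2] prove a lower bound $\delta n$ for sets of size about $cn$, where $\delta>0$ depends on $c$. From this literature we take the idea of forcing even intersections. Those bounds concern one intersection size and produce one exceptional set. We need the sharp constant and exponentially many sets, and we also treat $k=o(n)$. To this end we force even intersections only on a short run of queries of similar size. We then show that this hardly changes the other intersections.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\log$ for the binary logarithm, and $\mathrm H$ for entropy in bits. Asymptotic statements refer to $n\to\infty$.

**Definition 1** (1) $\mathsf{P\text{-}Exact}(n,\le k)$ is the class of gates that answer 1 to $F$ if and only if $|K\cap F|=t$, where $K\subseteq[n]$, $1\le|K|\le k$ and $0\le t\le|K|$. For $k=n$ we write $\mathsf{P\text{-}Exact}(n)$.

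(2) $\mathsf{P\text{-}Sym}(n)$ is the class of gates whose answer is a non-constant function of $|K\cap F|\in\{0,\dots,|K|\}$, for some $K\subseteq[n]$.

For a class $\mathsf P$, let $\mathrm{Det}(\mathsf P)$ be the least worst-case number of queries with which a deterministic algorithm finds $K$. Let $\mathrm{LV}(\mathsf P)$ be the least worst-case expected number for a Las Vegas algorithm.

**Definition 2** A *list* of length $L$ is a sequence of queries $\emptyset=F_1,\dots,F_L$ of nondecreasing size. We put $F_{L+1}=[n]$. The list *misses* $K$ if $1\le|K|\le k$ and some $t\in\{0,\dots,|K|\}$ differs from $|K\cap F_i|$ for all $i\le L$.

A *block* is a run $W=(F_{i+1},\dots,F_{i+r})$. Its *base* is $a=|F_{i+1}|$ and its *span* is $D=|F_{i+r+1}|-a$. The queries before $W$ are *lower*. Those after it, including $F_{L+1}$, are *upper*. A set is *even* if it meets every query of $W$ in an even number of elements.

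Lower queries have size at most $a$, and upper queries have size at least $a+D$. When a list is cut into blocks, the spans add up to $n$. We use the following criterion.

> (∗) Let $K$ be even with $|K|\le k$, and let $b\ge0$. If $|K\cap F|\le b$ for all lower $F$ and $|K\cap F|\ge b+3$ for all upper $F$, then the list misses $K$.

Indeed, any odd $t$ with $b<t<b+3$ is avoided.

For $x\in[n]$, let $v_x\in\mathbb F_2^W$ record which queries of $W$ contain $x$. Let $\mathrm{rk}_W(X)$ be the rank of $\{v_x:x\in X\}$. A set $K$ is even exactly when $\sum_{x\in K}v_x=0$.

We use Edmonds' theorem [5]: a finite family of vectors can be partitioned into $M$ linearly independent subfamilies if every subfamily $X$ has rank at least $|X|/M$.

## 3 Lower bounds

**Proposition 1** Let $\mathsf P=\mathsf{P\text{-}Exact}(n,\le k)$.

(1) If every list of length $L$ misses at least $\Lambda\ge2$ sets, then $\mathrm{Det}(\mathsf P)\ge L-1+\log\Lambda$.

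(2) If every list of length $L$ misses some set, then $\mathrm{Det}(\mathsf P)\ge L-k-1$.

**Proof.** (1) Answer 0 to the first $L-1$ queries. At least $\Lambda$ solution sets remain possible.

(2) Answer 0 until the algorithm halts or no gate is consistent with the answers. The queries asked then miss at most one set $K_0$. Add $\emptyset$ and, if $K_0$ exists, the rest of a maximal chain from $\emptyset$ to $K_0$. These are at most $k+1$ further queries. Now no set is missed, so there are more than $L$ queries in all. ∎

We first treat the case in which only $n$ is given. The next lemma says that, after at most about $r$ inputs are discarded, a random even set behaves like an unrestricted random set.

**Lemma 2** Let $n$ be large, and let $W$ be a block of $r$ queries in a list of length $L\le n$. Let $N\subseteq[n]$, and let $M$ be an integer with $2\le M\le n$. There is a set $Z\subseteq N$ such that the vector space $\mathcal C$ of even subsets of $N\setminus Z$ has the following properties.

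(1) $(1-1/M)|Z|\le \mathrm{rk}_W(N)-\mathrm{rk}_W(N\setminus Z)$. Hence $|Z|\le rM/(M-1)\le2r$ and $\dim\mathcal C\ge|N|-3r$.

(2) At least half of the sets $K\in\mathcal C$ satisfy, for all $F\in\{F_1,\dots,F_{L+1}\}$,
$$\bigl|\,2|K\cap F|-|F\cap(N\setminus Z)|\,\bigr|\le\Delta,\qquad\text{where }\Delta=3(\sqrt n+\sqrt{Mr})\sqrt{\ln n}.$$

**Proof.** Put $\rho(Z)=|Z|-\mathrm{rk}_W(N)+\mathrm{rk}_W(N\setminus Z)$, and choose $Z\subseteq N$ to maximize $|Z|-M\rho(Z)$. Comparison with $Z=\emptyset$ gives (1).

For $X\subseteq N\setminus Z$, the projection of $\mathcal C$ onto the coordinates in $X$ has dimension
$$|X|-\mathrm{rk}_W(N\setminus Z)+\mathrm{rk}_W(N\setminus(Z\cup X))=\rho(Z\cup X)-\rho(Z).$$
By the choice of $Z$ this is at least $|X|/M$. So Edmonds' theorem partitions the columns of a generator matrix of $\mathcal C$ into independent sets $B_1,\dots,B_M$. Move elements into $B_1$ until it is a basis. Then $|B_2|+\dots+|B_M|\le r$.

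For uniform $K\in\mathcal C$, each $K\cap B_j$ is a uniform subset of $B_j$. By Hoeffding's inequality,
$$\bigl|\,2|K\cap F\cap B_j|-|F\cap B_j|\,\bigr|\le3\sqrt{|B_j|\ln n}$$
fails with probability at most $2n^{-9/2}$. Take a union bound over $F$ and $j$. Since $\sum_j\sqrt{|B_j|}\le\sqrt n+\sqrt{Mr}$, we obtain (2). ∎

**Theorem 3** $\mathrm{Det}(\mathsf{P\text{-}Exact}(n))\ge2n-O(n^{3/4}\sqrt{\log n})$.

**Proof.** Let $r=\lceil n^{3/4}\rceil$ and $M=\lceil n^{1/4}\rceil$, so that $\Delta=\Theta(\sqrt{n\log n})$. Let
$$L=r\lfloor n/(r+3\Delta)\rfloor=n-O(n^{3/4}\sqrt{\log n}).$$
Cut any list of length $L$ into blocks of $r$ queries. One of them has span $D\ge r+3\Delta$. Apply Lemma 2 to it with $N=[n]$. Then $|Z|\le r+O(\sqrt n)$.

For each $K$ in Lemma 2(2), we have $2|K\cap F|\le a+\Delta$ for lower $F$, and $2|K\cap F|\ge a+2\Delta-O(\sqrt n)$ for upper $F$. By (∗) the list misses at least $2^{n-3r-1}$ sets. Proposition 1(1) completes the proof. ∎

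For smaller $k$ we would like to replace $[n]$ by a sparse random sample. This fails, because the parity conditions may force too many sampled inputs into $Z$. The troublesome inputs must be sampled in whole groups. The next lemma finds a scale at which these groups are small and almost disjoint.

Suppose that each block $W$ has a nondecreasing set function $h_W$ on the subsets of $[n]$, with $0\le h_W\le|W|$. Call $h$ *subadditive* if $h_W\le\sum_jh_{W_j}$ whenever $W$ is cut into blocks $W_j$. The rank is an example.

**Lemma 4** Let $h$ be subadditive and $\lambda,\varepsilon>0$. Let $r_0,R,s$ be positive integers such that $r_0R^s$ divides $L$. Then there are

- a block $W$ of span $D$ with $r$ queries, where $r_0\le r\le r_0R^s$, cut into equal blocks $W_1,\dots,W_R$, and
- sets $U_1,\dots,U_R\subseteq[n]$ and a number $d\ge0$

with the following properties. Put $U=\bigcup_jU_j$, $G=[n]\setminus U$ and $\sigma=\sum_jh_{W_j}([n]\setminus U_j)$. Let $V$ be the set of inputs that lie in two or more of the $U_j$. Then

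(1) $r+\varepsilon sd\le(1+\varepsilon)LD/n$,

(2) $|U_j|\le r/(\lambda R)$ for each $j$, and $|V|\le d/\lambda$,

(3) $h_W(G)\le\sigma$, and $h_W(G\setminus Y)\ge\sigma-d-\lambda|Y|$ for every $Y\subseteq G$.

**Proof.** For any block $W$ define
$$g(W)=\min_{X\subseteq[n]}\bigl(h_W([n]\setminus X)+\lambda|X|\bigr).$$
Then $0\le g(W)\le|W|$. Taking the union of minimizers shows that $g(W)\le\sum_jg(W_j)$ whenever $W$ is cut into blocks $W_j$.

Cut the list into blocks of length $r_0R^i$. The sum of $g$ over these blocks lies in $[0,L]$ and is nonincreasing in $i$. So for some $i\in\{1,\dots,s\}$ it drops by at most $L/s$ from $i-1$ to $i$. For each block at this scale put $d=\sum_{j=1}^Rg(W_j)-g(W)$. The quantities $r+\varepsilon sd$ add up to at most $(1+\varepsilon)L$, and the spans add up to $n$. Hence some block satisfies (1).

For that block let $U_j$ attain $g(W_j)$. Then $\lambda|U_j|\le r/R$. Monotonicity and subadditivity give $h_W(G)\le\sigma$. For $Y\subseteq G$,
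$$h_W(G\setminus Y)+\lambda|Y|+\lambda|U|\ge g(W)=\sigma+\lambda\sum_j|U_j|-d\ge\sigma+\lambda|U|+\lambda|V|-d.$$
This proves (3). The case $Y=\emptyset$ gives $\lambda|V|\le d$. ∎

**Theorem 5** Uniformly for $n/\log^{1/3}n\le k\le n/2$,
$$\mathrm{Det}(\mathsf{P\text{-}Exact}(n,\le k))\ge n+\log\tbinom nk-o(n).$$

**Proof.** Fix an integer $M\ge20$, put $\varepsilon=1/M$, and let $n$ be large. Set
$$q=\frac{2k}{(1+2\varepsilon)n},\quad\lambda=\frac{\varepsilon^3q^2}4,\quad r_0=\lceil n^{2/3}\rceil,\quad R=\lceil\log^4n\rceil,\quad s=\Bigl\lfloor\frac{\log n}{6\log R}\Bigr\rfloor.$$
Then $\log^{-1/3}n\le q<1$, $r_0R^s\le2n^{5/6}$ and $s\lambda\to\infty$. Let $L$ be the largest multiple of $r_0R^s$ not exceeding $(1-12\varepsilon)n$.

Take any list of length $L$, and apply Lemma 4 with $h_W=\mathrm{rk}_W$. We get $n^{2/3}\le r\le(1-11\varepsilon)D$ and $d\le D/(\varepsilon s)\le\varepsilon\lambda D$. In particular $d\le\varepsilon qD$ and $|V|\le\varepsilon D$.

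*The sample.* Put each $x\in G$ into $N$ with probability $q$. Put each $j\in[R]$ into a set $J$ with probability $q$, and add $U_j\setminus V$ to $N$ for every $j\in J$. Give each $x\in G$ one of $M$ colors uniformly at random. All choices are independent. Let $X_c$ consist of the elements of $N\cap G$ with color $c$. We claim that, with probability at least $1/2$, all of the following hold.

(a) $\mathrm{rk}_W(X_c)\ge\sigma-2\varepsilon qD$ for every color $c$.

(b) $\mathrm{rk}_W(N)\le\sigma+qr+\varepsilon qD$.

(c) $q|F|-2\varepsilon qD\le|F\cap N|\le q|F|+\varepsilon qD$ for $F=F_1,\dots,F_{L+1}$.

For (a) we use the standard sampling argument for matroids (cf. [10]). Call $x\in G$ *free* if $v_x$ is outside the linear span of $\{v_y:y\in X_c\setminus\{x\}\}$. This event is independent of the event $x\in X_c$, which has probability $\varepsilon q$. At most $r$ members of $X_c$ are free, so the expected number of free elements is at most $r/(\varepsilon q)$.

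Let $Y_c$ be the set of free elements outside $X_c$. By Markov's inequality, with probability at least $3/4$,
$$\lambda\sum_c|Y_c|\le\frac{4\lambda r}{\varepsilon^2q}\le\varepsilon qD.$$
Since $\mathrm{rk}_W(X_c)=\mathrm{rk}_W(G\setminus Y_c)$, Lemma 4(3) gives (a).

For (b), note that $N\cap U_j=\emptyset$ when $j\notin J$. Hence $\mathrm{rk}_W(N)\le\sum_j\mathrm{rk}_{W_j}(N)\le\sigma+|J|r/R$. Also $|J|\le(1+\varepsilon)qR$ with probability $1-o(1)$.

For (c), $|F\cap N|$ has mean $q|F\setminus V|$. It is a sum of independent terms whose squared ranges add up to at most $n+D^2/(\lambda^2R)$. We have $q^2\lambda^2R=\Omega(\log^2n)$ and $D\ge n^{2/3}$. By Hoeffding's inequality, a deviation of $\varepsilon qD$ has probability $o(1/n)$. This proves the claim.

*The missed sets.* Suppose that (a)–(c) hold, and apply Lemma 2 to $N$. Here $\Delta=O(\sqrt{n\log n})$, so $\Delta\le\varepsilon qD$. Some color has $|Z\cap X_c|\le\varepsilon|Z|$, and therefore $\mathrm{rk}_W(N\setminus Z)\ge\sigma-2\varepsilon qD-\varepsilon|Z|$. With (b) and Lemma 2(1) this gives
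$$(1-2\varepsilon)|Z|\le qr+3\varepsilon qD\le(1-8\varepsilon)qD.$$
Hence $|Z|\le(1-6\varepsilon)qD$. By (c), every $K$ in Lemma 2(2) satisfies
$$2|K\cap F|\le qa+2\varepsilon qD\quad(F\text{ lower}),\qquad 2|K\cap F|\ge qa+3\varepsilon qD\quad(F\text{ upper}).$$
Taking $F=[n]$ and using $|Z|\le2r$, we also get
$$(1-3\varepsilon)qn-2r\le2|K|\le(1+2\varepsilon)qn=2k.$$
By (∗) the list misses $K$.

*Counting them.* Draw the sample and, if (a)–(c) hold, draw $K$ uniformly from $\mathcal C$. Put $p=q/2$. With probability at least $1/4$ we obtain a missed set of size at least $(1-3\varepsilon)pn-r$. Since $\dim\mathcal C\ge|N\cap G|-3r$, a fixed set $K_0$ of such a size is drawn with probability at most
$$\mathbb E\bigl[2^{3r-|N\cap G|}\,\mathbf 1(K_0\cap G\subseteq N)\bigr]=2^{3r}p^{|K_0\cap G|}(1-p)^{|G\setminus K_0|}\le2^{-(1-3\varepsilon)n\mathrm H(p)+o(n)}.$$
The last step uses $p\le1/2$ and $|U|\le r/\lambda\le n^{5/6+o(1)}$.

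By concavity, $n\mathrm H(p)\ge n\mathrm H(k/n)/(1+2\varepsilon)\ge(1-2\varepsilon)\log\binom nk$. So the list misses at least $\binom nk2^{-5\varepsilon n-o(n)}$ sets. It misses at least two, since $p$ is at least $\frac12\log^{-1/3}n$ and hence the exponent $n\mathrm H(p)$ dominates the error term above, which is $n^{5/6+o(1)}$. Proposition 1(1) gives the lower bound $n+\log\binom nk-17\varepsilon n-o(n)$, and $\varepsilon$ is arbitrarily small. ∎

When $k$ is much smaller than $n$, rank loses a factor $\log(n/k)$. We recover it by using entropy in Lemma 4.

**Theorem 6** Put $\ell=\log(n/k)$ and $m=\min(k,n/k)$. If $k\ge\log n$ and $\ell\ge\log^{1/4}k$, then for large $n$,
$$\mathrm{Det}(\mathsf{P\text{-}Exact}(n,\le k))\ge\tfrac12\,k\ell\log^{1/3}m.$$

**Proof.** *Poisson sums.* For $\nu\in\mathbb R_{\ge0}^n$, let $A$ have independent Poisson coordinates with means $\nu_x$. Put $z(A)=\sum_xA_xv_x\in\mathbb F_2^W$. Let $\mu_\nu$ be the law of $z(A)$, and $h_W[\nu]$ its entropy. We write $\nu(F)=\sum_{x\in F}\nu_x$, and similarly $A(F)$. For $\nu_x>0$ put
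$$\kappa_x(\nu)=\sum_y\mu_\nu(y)\log\frac{\mu_\nu(y)}{\mu_\nu(y+v_x)}\ge0.$$
Since $\partial\mu_\nu(y)/\partial\nu_x=\mu_\nu(y+v_x)-\mu_\nu(y)$, we have $\partial h_W[\nu]/\partial\nu_x=\kappa_x(\nu)$.

Increasing $\nu$ adds independent noise to $z(A)$, so it cannot increase the divergence $\kappa_x$. Hence $h_W[\cdot]$ is nondecreasing and concave along every nonnegative direction. This is a form of an inequality of Kaimanovich and Vershik [9]. In particular, for $Y\subseteq[n]$,
$$\sum_{x\in Y}\nu_x\kappa_x(\nu)\le h_W[\nu]-h_W[\nu\mathbf 1_{[n]\setminus Y}].\tag{A}$$
Terms with $\nu_x=0$ are omitted here and below.

*The block.* Set $T=\log^{1/3}m$, $M=\lceil T^{5/4}\rceil$ and
$$p=\frac k{8n},\quad\lambda=\frac{p\ell}M,\quad r_0=\lceil T\ell km^{-1/4}\rceil,\quad R=\lceil\log^4k\rceil,\quad s=\Bigl\lfloor\frac{\log m}{5\log R}\Bigr\rfloor.$$
The hypotheses give $\log k\le\log^4m$. So $m\to\infty$, $s=\Omega(\log m/\log\log m)$ and $MT=o(s)$. Also $r_0R^s\le Tk\ell$. Let $L$ be a multiple of $r_0R^s$ between $Tk\ell$ and $2Tk\ell$. Note that $L\le k^3$. By Proposition 1(2), it suffices to show that every list of length $L$ misses a set.

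Apply Lemma 4 with $\varepsilon=1$ and the subadditive function $h_W(X)=h_W[p\mathbf 1_X]$. Put $w=pD\le k/8$. Then $r+sd\le32T\ell w$. It follows that
$$w\ge\frac{km^{-1/4}}{32}\ge\frac{k^{3/4}}{32},\qquad \frac rM+d=o(\ell w),\qquad p|V|\le\frac{Md}{\ell}=o(w).$$

*The intensity.* Put each $j\in[R]$ into $J$ independently with probability $1/M$, and let
$$\nu=p\mathbf 1_G+Mp\sum_{j\in J}\mathbf 1_{U_j\setminus V}.$$
Then $\mathbb E\,\nu(F)=p|F\setminus V|$. The random terms of $\nu(F)$ have ranges at most $Mp|U_j|=O(M^2Tw/R)$. Their squares add up to $O(w^2\log^{-5/3}k)$. By Hoeffding's inequality, with probability $1-o(1)$,
$$\bigl|\nu(F)-p|F|\bigr|\le w/100\qquad(F=F_1,\dots,F_{L+1}).\tag{B}$$

Next, $h_W[\nu]\le\sum_jh_{W_j}[\nu]$. If $j\in J$, the $j$th term is at most $r/R$. Given $j\notin J$, apply Jensen's inequality to the other choices one at a time. This bounds the expectation of the term by $h_{W_j}([n]\setminus U_j)$. Thus $\mathbb E\,h_W[\nu]\le\sigma+r/M$.

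Lemma 4(3) gives $h_W(G)\ge\sigma-d$. By Markov's inequality we can fix $J$ so that (B) holds and
$$0\le h_W[\nu]-h_W(G)\le2(r/M+d)=o(\ell w).\tag{C}$$

Put $\theta_x=\min(1,\kappa_x(\nu)/\ell)$. We claim that
$$\sum_x\nu_x\theta_x^2=o(w).\tag{D}$$
The inputs in $U$ contribute $o(w)$, by (A) and (C). For $x\in G$ we have $\kappa_x(\nu)\le\kappa'_x$, where $\kappa'_x=\kappa_x(p\mathbf 1_G)$. Let $Y=\{x\in G:\kappa'_x>2\ell/M\}$. By (A) and Lemma 4(3),
$$\sum_{x\in Y}p\kappa'_x\le d+\lambda|Y|\le d+\frac12\sum_{x\in Y}p\kappa'_x.$$
So $Y$ contributes at most $2d/\ell=o(w)$. On $G\setminus Y$ we have $\theta_x^2\le2\kappa'_x/(M\ell)$, and (A) gives $\sum_{x\in G}p\kappa'_x\le r$. These inputs contribute at most $2r/(M\ell)=o(w)$. This proves (D).

*The missed set.* Let $A$ be a Poisson vector with means $2\nu$. Let $B$ be a copy of $A$ that is conditionally independent of $A$ given $z(A)$. Then $z(A)=z(B)$, so $K=\{x:A_x+B_x\text{ is odd}\}$ is even. We show that $A$ and $B$ overlap little.

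Fix $x$ with $\nu_x>0$. Write $\mu=\mu_\nu$ and $\Gamma=2^{\ell/2}$, and let $S=\{y:\mu(y)>\Gamma\mu(y+v_x)\}$. We have
$$\kappa_x(\nu)=\frac12\sum_y\bigl(\mu(y)-\mu(y+v_x)\bigr)\log\frac{\mu(y)}{\mu(y+v_x)},$$
and all terms are nonnegative. Keeping those with $y\in S$ or $y+v_x\in S$ gives $\kappa_x(\nu)\ge\mu(S)\ell/4$. Hence $\mu(S)\le4\theta_x$.

The vector $z(A)$ is distributed as $\xi_1+\xi_2$, where $\xi_1,\xi_2$ are independent with law $\mu$. For any function $\varphi$ with values in $[0,1]$, the definition of $S$ gives
$$\mathbb E\bigl[\mathbf 1(\xi_i\notin S)\,\varphi(\xi_1+\xi_2+v_x)\bigr]\le\Gamma\,\mathbb E\,\varphi(\xi_1+\xi_2)\qquad(i=1,2).$$
Therefore $\mathbb E\,\varphi(z(A)+v_x)\le16\theta_x^2+2\Gamma\,\mathbb E\,\varphi(z(A))$.

Take $\varphi(y)=\Pr(B_x\ge1\mid z(B)=y)$, for which $\mathbb E\,\varphi(z(A))\le2\nu_x$. Let $e_x$ be the $x$th unit vector. The Poisson identity $\mathbb E[A_xf(A)]=2\nu_x\,\mathbb Ef(A+e_x)$ yields
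$$\mathbb E[A_x\mathbf 1(B_x\ge1)]=2\nu_x\,\mathbb E\,\varphi(z(A)+v_x)\le32\nu_x\theta_x^2+8\Gamma\nu_x^2.$$
The same bound holds with $A$ and $B$ exchanged. Moreover,
$$0\le A_x+B_x-\mathbf 1_K(x)\le A_x\mathbf 1(B_x\ge1)+B_x\mathbf 1(A_x\ge1)+A_x(A_x-1)+B_x(B_x-1).$$
By (B), $\Gamma\sum_x\nu_x^2\le\Gamma Mp\,\nu([n])\le Mkm^{-1/2}=o(w)$. Together with (D), this shows that $\sum_x(A_x+B_x-\mathbf 1_K(x))$ has expectation $o(w)$.

Finally, each $A(F)$ and each $B(F)$ is Poisson with mean $2\nu(F)\le k$. It deviates from its mean by $w/100$ with probability $e^{-\Omega(\sqrt k)}=o(1/L)$. So some outcome satisfies
$$\bigl|\,|K\cap F|-4p|F|\,\bigr|\le w\qquad(F=F_1,\dots,F_{L+1}).$$
Lower queries then meet $K$ in at most $4pa+w$ elements, and upper queries in at least $4pa+3w$. Also $|K|\le k/2+w\le k$. By (∗) the list misses $K$. ∎

## 4 Upper bounds

The algorithms are simple. The first adapts the Threshold algorithm of [11, Theorem 5].

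**Proposition 7** $\mathrm{Det}(\mathsf{P\text{-}Sym}(n))\le2n$.

**Proof.** Ask the $n+1$ prefixes $\emptyset,[1],\dots,[n]$. They meet $K$ in every possible number of elements, so for some $i$ the answers to $[i-1]$ and $[i]$ differ. Then $i\in K$. An input $j<i$ is a solution if and only if $[i]\setminus\{j\}$ and $[i]$ get different answers. An input $j>i$ is a solution if and only if $[i-1]\cup\{j\}$ and $[i-1]$ get different answers. This takes $n-1$ more queries. ∎

**Proposition 8** Let $\mathsf P=\mathsf{P\text{-}Exact}(n,\le k)$.

(1) $\mathrm{Det}(\mathsf P)\le n+k\log(n/k)+O(k)$, and $\mathrm{Det}(\mathsf P)=O(k^2\log n)$.

(2) $\mathrm{LV}(\mathsf P)\le k\log(n/k)+O(k)$, and $\mathrm{LV}(\mathsf P)\le3n/2+1$.

**Proof.** Suppose that a query $Q$ has been answered by 1. For $X$ disjoint from $Q$, the answer to $Q\cup X$ tells whether $X$ contains a solution. For $X\subseteq Q$, the answer to $Q\setminus X$ does so. Thus $n$ further queries find $K$.

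Alternatively, split $Q$ and its complement into at most $k+2$ groups of size at most $\lceil n/k\rceil$. Test each group. While it contains a solution, find one by binary search and remove it. This takes $k\log(n/k)+O(k)$ queries.

It remains to find $Q$. One of the $n+1$ prefixes will do, and in random order we reach one after at most $n/2+1$ expected queries.

We can also choose $u$ uniformly in $[0,1]$ and include each input with probability $u$. The answer is then 1 with probability
$$\int_0^1\binom{|K|}tu^t(1-u)^{|K|-t}\,du=\frac1{|K|+1}.$$
So at most $k+1$ such queries are needed in expectation. By a union bound over the class, some fixed family of $O(k^2\log n)$ queries contains a suitable $Q$ for every gate. ∎

We now collect the results of Sections 3 and 4.

**Corollary 9** Let $\mathsf P=\mathsf{P\text{-}Exact}(n,\le k)$.

(1) Both $\mathrm{Det}(\mathsf{P\text{-}Exact}(n))$ and $\mathrm{Det}(\mathsf{P\text{-}Sym}(n))$ equal $2n-O(n^{3/4}\sqrt{\log n})$.

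(2) If $n/\log^{1/3}n\le k=o(n)$, then $\mathrm{Det}(\mathsf P)=(1+o(1))n$.

(3) If $k=\lfloor n^\theta\rfloor$ for fixed $0<\theta<1$, then $\mathrm{Det}(\mathsf P)=\Omega(k\log^{4/3}n)$.

(4) If $\log n\le k=o(n)$, then $\mathrm{LV}(\mathsf P)=(1+o(1))k\log(n/k)$ and $\mathrm{Det}(\mathsf P)/\mathrm{LV}(\mathsf P)\to\infty$.

**Proof.** Parts (1)–(3) follow from Theorems 3, 5 and 6 and the two propositions above. In (4), the value of $\mathrm{LV}(\mathsf P)$ follows from Proposition 8 and the counting bound $\log\binom nk\ge k\log(n/k)$.

If $\log(n/k)\ge\log^{1/4}k$, Theorem 6 shows that the ratio is $\Omega(\log^{1/12}k)$. Otherwise, restrict the solution set to the first $n'=\min(n,\lfloor k\log^{1/3}k\rfloor)$ inputs. Theorem 5 gives the lower bound $(1-o(1))n'$, which is $\omega(k\log(n/k))$. ∎

## 5 Concluding Remarks

Two problems remain open. The first is the range $k=n^\theta$, where our bounds are $\Omega(k\log^{4/3}n)$ and $O(\min(n,k^2\log n))$. Lemma 4 has fewer than $\log n$ scales at its disposal, so a polynomial gain seems to need another method.

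The second concerns gates about which more is known. Our adversary chooses both $t$ and the size of the solution set. We have not determined the deterministic complexity when either of them is given exactly.

## References

[1] N. Alon, E. E. Bergmann, D. Coppersmith, and A. M. Odlyzko. Balancing sets of vectors. *IEEE Transactions on Information Theory*, 34:128–130, 1988.

[2] N. Balachandran, R. Mathew, T. K. Mishra, and S. P. Pal. Bisecting and D-secting families for set systems. arXiv:1604.01482.

[3] N. H. Bshouty and A. Costa. Exact learning of juntas from membership queries. arXiv:1706.06934.

[4] P. Damaschke. Adaptive versus nonadaptive attribute-efficient learning. *Machine Learning*, 41:197–215, 2000.

[5] J. Edmonds. Minimum partition of a matroid into independent subsets. *Journal of Research of the National Bureau of Standards*, 69B:67–72, 1965.

[6] H. Enomoto, P. Frankl, N. Ito, and K. Nomura. Codes with given distances. *Graphs and Combinatorics*, 3:25–38, 1987.

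[7] P. Frankl and V. Rödl. Forbidden intersections. *Transactions of the American Mathematical Society*, 300:259–286, 1987.

[8] T. Hofmeister. An application of codes to attribute-efficient learning. In *EuroCOLT '99*, LNCS 1572, pages 101–110, 1999.

[9] V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Annals of Probability*, 11:457–490, 1983.

[10] D. R. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Mathematical Programming*, 82:41–81, 1998.

[11] R. Uehara and K. Tsuchida. Partial gates and the identification of their solution sets.

[12] R. Uehara, K. Tsuchida, and I. Wegener. Optimal attribute-efficient learning of disjunction, parity, and threshold functions. ECCC Report TR96-061, 1996.
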